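\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\LX}{\mathbf{L_X}}
\newcommand{\LY}{\mathbf{L_Y}}

\title{Sensitivity of PrivateMail: A Short Proof With Intervals\\
for Supervised Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

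\begin{document}
\maketitle

\begin{abstract}
The PrivateMail mechanism of Vepakomma, Balla and Raskar calibrates its noise
to a bound on the global sensitivity of a supervised manifold learning query.
We give a short proof of this bound. Each entry of the query matrix lies in an
interval that does not depend on the data, so it can change by at most the
length of that interval. The original derivation estimates a squared row norm,
while the theorem as printed uses the same constant for the norm itself. We
recover the squared estimate for every regularization weight $\alpha\geq0$,
and the printed theorem, with its exact constant, for $\alpha\geq1/2$. This
covers the default parameters of PrivateMail. We show that for each
$0<\alpha<1/2$ the printed theorem has counterexamples. The same intervals
also give a sensitivity bound whose coefficient is independent of the sample
size.
\end{abstract}

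\section{Introduction}
A client who wants to search a server's images without revealing its own can
send a noisy embedding of its image features. The amount of noise needed for
differential privacy is set by the global sensitivity of the embedding, that
is, by the largest change one record can cause \citep{dr}.
\citet{vbr}, henceforth VBR, take this route for supervised manifold learning.
Their main result (Theorem 2 of their paper) concerns a query $f$ on $n$
records with initialization $\bQ$, for which one extra record changes the
output by $\frac12\bM\bQ$. It states that, for an explicit constant $M$ and
every row $\bM_i$ of $\bM$,
\begin{equation}\label{eq:printed}
\|\bM_i\|\leq M
\qquad\text{and}\qquad
\Delta_2^{(f)}\leq\frac{M\sqrt{n+1}}{2}\|\bQ\|_F .
\end{equation}

\subsection{Motivation}
\textbf{1.} The derivation in Appendix B of VBR multiplies out the square of
each entry of $\bM$. It then bounds the resulting terms one at a time, using
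eight two-sided estimates on the entries of four Laplacians. We show that this
expansion can be skipped.

\noindent\textbf{2.} The quantity bounded there is $\sum_j\bM_{ij}^2$, so the
argument leads to $\|\bM_i\|^2\leq M$. This gives \eqref{eq:printed} when
$M\geq1$. At the default parameters of PrivateMail, however, $M<1$ for large
$n$, and a further argument is needed.

\section{Contributions}
\textbf{1.} Our main contribution is a short proof of the sensitivity bound
(Theorem~\ref{thm:main}). It produces a two-term constant $R$ that is valid
for all parameters. Whenever the lower bounds on degrees that VBR divide by
are positive, we have $R^2\leq M$, and also $R\leq M$ if $\alpha\geq1/2$ or
$M\geq1$.

\noindent\textbf{2.} We show that \eqref{eq:printed} is false without
restrictions of this kind, and that the threshold $1/2$ is sharp
(Section~\ref{sec:eval}).

\noindent\textbf{3.} As side results, we remove the factor $\sqrt{n+1}$
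(Corollary~\ref{cor:free}) and verify directly the other theorem of VBR, on
monotonicity of the iteration (Theorem~\ref{thm:descent}).

\section{Related work}
\textbf{Private manifold learning:} The closest work is that of VBR, whose
query builds on the supervised objective of \citet{vg}. We keep two
ingredients of their proof: the ranges of the kernel weights, and the final
passage from row norms to the Frobenius norm. We know of no other proof of
their bound.

\noindent\textbf{Perturbation of normalized kernel matrices:} Combining
entrywise control of weights with a lower bound on degrees is a known
technique. \citet[Lemma 2.1]{ew} use it to obtain operator norm bounds that
are independent of the sample size, and Corollary~\ref{cor:free} is in that
spirit.

\noindent\textbf{Interval estimates:} It is a familiar principle of interval
analysis that repeating a variable in an expression tends to widen the
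computed range \citep{moore}. Our simplification is an instance of it.

\section{Approach}
We study the query matrix of a single dataset. Its entries are built from
ratios of a weight to a degree, and each ratio ranges over a fixed interval.
The lengths of these intervals bound the entries of $\bM$, which proves the
sensitivity bound. The formula for $M$ plays no part in this argument. It
enters only in Appendix~\ref{app:constant}, where we check that our constant
is at least as good. Table~\ref{tab:notation} collects the symbols.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Description\\ \hline
$n\geq1$ & Number of records before one is added\\ \hline
$\{0,\dots,c\}$ & Set of labels\\ \hline
$\sigma>0$, $\alpha\geq0$ & Kernel bandwidth, regularization weight\\ \hline
$a=e^{-2/\sigma^2}$ & Lower bound on feature weights\\ \hline
$g=e^{-c^2/(2\sigma^2)}$ & Lower bound on label weights\\ \hline
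$b=e^{-1/(2\sigma^2)}$ & Weight between a unit vector and zero\\ \hline
$\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ &
Euclidean, Frobenius and operator norms\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\section{From graph Laplacians to the supervised query}
\subsection{Preliminaries for kernel graphs}
Features $\bX$ and labels $\bY$ of at least two records define weights
\[
w_{ij}=e^{-\|\bX_i-\bX_j\|^2/(2\sigma^2)},\qquad
\ell_{ij}=e^{-(\bY_i-\bY_j)^2/(2\sigma^2)}\qquad(i\neq j).
\]
We scale the bandwidth as in Appendix B of VBR, where $M$ is defined. The
Laplacian $\LX$ has off-diagonal entries $-w_{ij}$ and diagonal entries
$d_i=\sum_{j\neq i}w_{ij}>0$. The Laplacian $\LY$ is formed likewise from the
$\ell_{ij}$. We write $\bD=\Diag(\LX)$ for the diagonal matrix of the $d_i$.

\subsection{The supervised manifold learning query (SMLQ)}
The SMLQ seeks an embedding $\bZ$ with a small value of
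$v(\bZ)=\Tr(\bZ^T\bH\bZ)$, where $\bH=\LX-\alpha\LY$. The next result explains
its update rule and is not used later.

\begin{theorem}[VBR, Theorem 1]\label{thm:descent}
The update $\bZ\mapsto\bZ-\frac12\bD^{-1}\bH\bZ$ never increases $v$.
\end{theorem}
\begin{proof}
The step $\bE$ satisfies $\bH\bZ=-2\bD\bE$, so
$v(\bZ+\bE)-v(\bZ)=-\Tr\bigl(\bE^T(4\bD-\bH)\bE\bigr)$. Now
$4\bD-\bH=(4\bD-\LX)+\alpha\LY$. As in VBR, we appeal to diagonal dominance:
it makes both summands positive semidefinite.
\end{proof}

\section{Sensitivity of the Supervised Manifold Learning Query}
\subsection{Preliminaries}
We use the conventions of VBR, including their padding by a zero record.

\begin{definition}[Neighboring datasets]
Take $n$ records with unit norm features and labels in $\{0,\dots,c\}$. The
dataset $\tX$ has one further such record in row $n+1$. Its neighbor $\bX$ has
the zero vector with label $0$ in that row. Both graphs have $n+1$ vertices.
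\end{definition}

\begin{definition}[Query and sensitivity]
For a fixed $\bQ\in\mathbb{R}^{(n+1)\times k}$, the query is the first iterate
$f(\bX)=\bQ+\frac12\bD^{-1}(\alpha\LY-\LX)\bQ$. Its sensitivity
$\Delta_2^{(f)}$ is the maximum of $\|f(\bX)-f(\tX)\|_F$ over neighboring
datasets.
\end{definition}

Put
\[
\bA(\bX)=\mathbf{I}+\bD^{-1}(\alpha\LY-\LX),\qquad \bM=\bA(\bX)-\bA(\tX).
\]
The identity matrices cancel, so this is the matrix $\bM$ of VBR, and
$f(\bX)-f(\tX)=\frac12\bM\bQ$. Their constant $M$ is written out in
Appendix~\ref{app:constant}. Its derivation divides by $(n+1)a-1$ as a lower
bound for degrees, and so presupposes
\begin{equation}\label{eq:pos}
(n+1)a>1 .
\end{equation}

\subsection{Derivation of the bound from intervals}
Define
\[
s=\frac1a-a,\qquad \tau=\alpha\Bigl(\frac1a-g\Bigr),\qquad
R=\sqrt{\tau^2+\frac{(s+\tau)^2}{n}} .
\]

\begin{theorem}[SMLQ sensitivity bound]\label{thm:main}
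For all parameters, all neighboring datasets and all $i$,
\[
\|\bM_i\|\leq R
\qquad\text{and}\qquad
\Delta_2^{(f)}\leq\frac{R\sqrt{n+1}}{2}\|\bQ\|_F .
\]
Under \eqref{eq:pos} we have $R^2\leq M$. If in addition $\alpha\geq1/2$ or
$M\geq1$, then $R\leq M$, so that \eqref{eq:printed} holds.
\end{theorem}

\begin{proof}
The entries of $\bA$ are
\begin{equation}\label{eq:A}
\bA_{ii}=\sum_{j\neq i}\frac{\alpha\ell_{ij}}{d_i},\qquad
\bA_{ij}=\frac{w_{ij}}{d_i}-\frac{\alpha\ell_{ij}}{d_i}\quad(j\neq i).
\end{equation}
In either dataset, features are at most $2$ apart and labels at most $c$
apart. Hence $w_{ij}\in[a,1]$, $\ell_{ij}\in[g,1]$ and $d_i\in[na,n]$, which
gives
\[
\frac{w_{ij}}{d_i}\in\Bigl[\frac an,\frac1{na}\Bigr],\qquad
\frac{\alpha\ell_{ij}}{d_i}\in\Bigl[\frac{\alpha g}{n},\frac{\alpha}{na}\Bigr].
\]
These intervals have lengths $s/n$ and $\tau/n$, and they are the same for
both datasets. Therefore
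\begin{equation}\label{eq:entries}
|\bM_{ii}|\leq\tau,\qquad |\bM_{ij}|\leq\frac{s+\tau}{n}\quad(j\neq i).
\end{equation}
Summing squares gives $\|\bM_i\|\leq R$, and then
$\|\bM\bQ\|_F\leq\|\bM\|_F\|\bQ\|_F\leq R\sqrt{n+1}\,\|\bQ\|_F$.
The comparison of the two numbers $R$ and $M$ is Lemma~\ref{lem:constant} in
Appendix~\ref{app:constant}.
\end{proof}

\subsection{Removing the dependence on sample size}
\begin{corollary}\label{cor:free}
For all parameters, $\Delta_2^{(f)}\leq(s/2+\tau)\|\bQ\|_F$.
\end{corollary}
\begin{proof}
The test of \citet{schur} says that a matrix whose absolute row and column
sums are all at most $C$ has operator norm at most $C$. By \eqref{eq:entries}
it applies to $\bM$ with $C=s+2\tau$. Now use
$\|\bM\bQ\|_F\leq\|\bM\|_{\rm op}\|\bQ\|_F$.
\end{proof}

\section{Evaluation of the bounds}\label{sec:eval}
For fixed $\sigma,c$ and bounded $\alpha$, the formula in
Appendix~\ref{app:constant} gives, as $n\to\infty$,
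\begin{equation}\label{eq:asymp}
M=2\alpha^2\bigl(a^{-2}-g^2+o(1)\bigr)
+\frac2n\bigl((1+\alpha)^2a^{-2}-(a+\alpha g)^2+o(1)\bigr).
\end{equation}

\subsection{Default parameters}
The default settings of VBR are $(\sigma,\alpha)=(6,0.6)$ and $(5,0.5)$. By
\eqref{eq:asymp}, the limit of $M$ is below $0.81$ and $0.59$ respectively, so
for large $n$ the squared estimate alone does not give \eqref{eq:printed}. In
both settings $\alpha\geq1/2$ and $a>0.92$. Theorem~\ref{thm:main} therefore
proves \eqref{eq:printed} for every $n$ and $c$, and Corollary~\ref{cor:free}
gives $\Delta_2^{(f)}\leq0.7\|\bQ\|_F$.

\subsection{Effect of $\alpha$ and $\sigma$}
One family of datasets shows why hypotheses are needed in
\eqref{eq:printed}. Let $n\geq c\geq1$, and give all records the same unit
feature vector. Among the first $n$ records, use each of the labels
$1,\dots,c-1$ once and label the rest $0$. Give the added record label $c$.
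By \eqref{eq:A}, the corner entry $m=\bM_{n+1,n+1}$ satisfies
$m/\alpha\to1/b-g$ as $n\to\infty$, with equality for all $n$ if $c=1$. Let
$\bQ$ have a single nonzero entry, in its last row. Then
\[
\|\bM_{n+1}\|\geq m,\qquad \Delta_2^{(f)}\geq\tfrac m2\|\bQ\|_F .
\]
In the first two cases below we fix a large integer $c=\sigma^2$. This makes
$a$ and $b$ as close to $1$, and $g$ as close to $0$, as we wish.

\medskip\noindent\textbf{The row bound fails for each $0<\alpha<1/2$.}
By \eqref{eq:asymp}, $M/\alpha\to2\alpha(a^{-2}-g^2)$. This limit is close to
$2\alpha<1$, while that of $m/\alpha$ is close to $1$. So $m>M$ for large $n$.

\medskip\noindent\textbf{The sensitivity inequality fails for smaller
$\alpha$.} Let $\alpha=\kappa/\sqrt{n+1}$ with $0<\kappa<1/2$ fixed. By
\eqref{eq:asymp},
\[
\frac{M\sqrt{n+1}}{\alpha}\to2\kappa(a^{-2}-g^2)+\frac2\kappa(a^{-2}-a^2),
\]
which is close to $2\kappa<1$. So $m>M\sqrt{n+1}$ for large $n$, although
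\eqref{eq:pos} holds. Appendix~\ref{app:small} shows that no such failure
occurs for $\kappa\geq1/2$.

\medskip\noindent\textbf{Both fail without condition \eqref{eq:pos}.}
Fix $c=1$, $n\geq2$ and $\alpha>0$, and let $\sigma\to0$. Then
$m=\alpha(1/b-g)\to\infty$. Meanwhile $M$ stays bounded, because each
denominator in its formula has a nonzero limit.

\section{Conclusion}
The sensitivity bound for PrivateMail follows from the lengths of two
intervals. The argument recovers the estimate derived by VBR, proves their
printed statement for $\alpha\geq1/2$ under their implicit condition
\eqref{eq:pos}, and supplies a valid constant where that statement fails. Our
results concern the sensitivity of the query only. We have not examined the
other steps of the image retrieval protocol.

\begin{thebibliography}{9}
\bibitem[Dwork and Roth(2014)]{dr}
Dwork, C.; and Roth, A. 2014. The algorithmic foundations of differential
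privacy. \emph{Foundations and Trends in Theoretical Computer Science}
9(3--4): 211--407.

\bibitem[El Karoui and Wu(2014)]{ew}
El Karoui, N.; and Wu, H.-T. 2014. Connection graph Laplacian methods can be
made robust to noise. arXiv:1405.6231.

\bibitem[Moore(1966)]{moore}
Moore, R. E. 1966. \emph{Interval Analysis}. Prentice-Hall.

\bibitem[Schur(1911)]{schur}
Schur, I. 1911. Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit
unendlich vielen Ver\"anderlichen. \emph{J. Reine Angew. Math.} 140: 1--28.

\bibitem[Vepakomma, Balla, and Raskar(2022)]{vbr}
Vepakomma, P.; Balla, J.; and Raskar, R. 2022. PrivateMail: Supervised
manifold learning of deep features with privacy for image retrieval.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence} 36(8).
arXiv:2102.10802. Theorem and appendix numbers refer to the arXiv text.

\bibitem[Vural and Guillemot(2015)]{vg}
Vural, E.; and Guillemot, C. 2015. A study of the classification of
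low-dimensional data with supervised manifold learning. arXiv:1507.05880.
\end{thebibliography}

\appendix

\section{Comparison with the PrivateMail constant}\label{app:constant}
Abbreviate
\[
p=na+b-1,\qquad q=(n+1)a-1,\qquad h=n+b-1,\qquad r=(n+1)g-1 .
\]
The constant defined in Lemma 1 of VBR is $M=M_{\rm diag}+nM_{\rm off}$, where
\begin{align*}
M_{\rm diag}&=\alpha^2\Bigl(\frac{n^2}{p^2}+\frac{n^2}{q^2}
 -\frac{2r^2}{nh}\Bigr),\\
M_{\rm off}&=\frac{\alpha^2+1}{p^2}+\frac{\alpha^2+1}{q^2}+\frac{4\alpha}{pq}
 -\frac{2\alpha ag}{h^2}-\frac{2\alpha ag}{n^2}
 -\frac{2(\alpha^2g^2+a^2)}{nh}.
\end{align*}

\begin{lemma}\label{lem:constant}
Under \eqref{eq:pos}, $R^2\leq M$. If also $\alpha\geq1/2$ or $M\geq1$, then
$R\leq M$.
\end{lemma}
\begin{proof}
Since $a=b^4\leq b\leq1$, we have $0<q\leq p\leq na$ and
$n\geq h\geq nb\geq n\sqrt a$. So every added fraction has denominator at most
$n^2a^2$, and every subtracted fraction has denominator at least $n^2a$. Also
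$a+\alpha g\leq1+\alpha$, and convexity gives
$r^2=(gn-(1-g))^2\leq gn^2+(1-g)$. Hence
\begin{align*}
n^2M_{\rm off}&\geq\frac2a\Bigl(\frac{(1+\alpha)^2}{a}-(a+\alpha g)^2\Bigr)
 \geq\frac2a(1+\alpha)(s+\tau),\\
M_{\rm diag}&\geq\frac{2\alpha^2}{a}\Bigl(\frac1a-g-\frac{1-g}{n^2}\Bigr)
 \geq\frac2a\,\alpha\tau\Bigl(1-\frac1n\Bigr),
\end{align*}
and together these give
\begin{equation}\label{eq:lower}
M\geq\frac2a\Bigl(\alpha\tau+\frac{(1+\alpha)s+\tau}{n}\Bigr).
\end{equation}
As $\alpha/a\geq\tau$ and $1/a\geq s$, we obtain
$M\geq2\tau^2+2s(s+\tau)/n\geq R^2$. This also settles the case $M\geq1$.

If $\alpha\geq1/2$, then \eqref{eq:lower} gives $M\geq\tau+(3s+2\tau)/n$.
Moreover $s=(1+a)(1/a-1)\leq4\tau$. Thus
$M^2\geq\tau^2+(6s\tau+4\tau^2)/n\geq R^2$.
\end{proof}

\section{Smaller regularization weights}\label{app:small}
This supplement is not needed for Theorem~\ref{thm:main}. It shows that the
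second inequality in \eqref{eq:printed} survives well below $\alpha=1/2$, down
to the threshold at which the examples of Section~\ref{sec:eval} begin.

\begin{proposition}
If \eqref{eq:pos} holds and $2\alpha\sqrt{n+1}\geq1$, then
$\Delta_2^{(f)}\leq\frac12M\sqrt{n+1}\,\|\bQ\|_F$.
\end{proposition}
\begin{proof}
Put $u=s+\tau$. Split $\bM$ into its last diagonal entry, the rest of its last
row and column, and its leading $n\times n$ block $\bB$. By
\eqref{eq:entries}, the first two parts have operator norms at most $\tau$ and
$u/\sqrt n$.

At a vertex $i\leq n$, only the weights to vertex $n+1$ differ between the
datasets. So $1/d_i$ changes by at most $(1-a)/(na)^2$, and the sum
$\sum_{j\neq i}\ell_{ij}\leq n$ changes by at most $1-g$. By \eqref{eq:A},
\[
|\bB_{ii}|\leq\frac{\alpha(1-g)}{na}+\frac{\alpha n(1-a)}{(na)^2}
=\frac{\tau}{na},\qquad
|\bB_{ij}|\leq\frac{(1+\alpha)(1-a)}{(na)^2}\leq\frac{u}{n^2a}\quad(j\neq i).
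\]
Schur's test gives $\|\bB\|_{\rm op}\leq(2-1/n)u/(na)$. Both $\sqrt n$ and
$2-1/n$ are at most $\sqrt{n+1}$. Using the hypothesis on $\alpha$ and then
\eqref{eq:lower}, we conclude that
\[
\|\bM\|_{\rm op}\leq\tau+\frac{2u\sqrt{n+1}}{na}
\leq\frac2a\Bigl(\alpha\tau+\frac un\Bigr)\sqrt{n+1}
\leq M\sqrt{n+1}.\qedhere
\]
\end{proof}

\end{document}
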